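# Near-optimal lower bounds for arc-consistency with cost-independent linear programs

Claude

*Autonomous unpublished manuscript*

### (applied to weighted alldifferent and to stable set in bipartite graphs)

**Abstract.** Claus, Cambazard, Apeloig and Hoppenot showed that $n$ dual solutions of an ideal formulation achieve arc-consistency (AC) for a weighted global constraint on $n$ variables. We prove that, in the worst case, other formulations and warm starts can save only polylogarithmic factors.

The result holds in the following model. A propagator fixes a collection of linear systems, of polynomial total size, in which the costs appear as variables. It then picks feasible points by any adaptive rule and uses them to remove values from the domains of the constraint. It pays only for the slacks that change and the values it removes. It may not fix auxiliary variables or build new inequalities from the costs.

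For minimum weight alldifferent with $n$ variables and $m$ variable/value pairs, AC requires work $nm/\log^{O(1)}n$ in this model. This holds for $m=n^{1+1/\ell-o(1)}$, for every fixed integer $\ell\ge1$, and with bounded integer costs. For weighted stable set in bipartite graphs with $n$ vertices and $O(n)$ edges, AC requires work $n^2/\log^{O(1)}n$. Both bounds are free of complexity assumptions and match the algorithm of Claus et al. up to polylogarithmic factors.

## 1. Introduction

Reduced costs are the usual way to turn a linear program (LP) into a filtering algorithm (Focacci et al., 1999). One dual solution generally misses some inconsistent values, so much work has gone into finding better or additional ones. Proposals include suboptimal Lagrange multipliers (Sellmann, 2004), a dual solution chosen to maximize filtering (Bajgiran et al., 2017), and the whole path of the dual simplex method (Yamagishi et al., 2026).

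For a constraint without costs that has an ideal formulation, one LP achieves arc-consistency (German et al., 2017). Claus et al. (2022), extending Claus et al. (2020), proved that one LP per variable is enough when costs are present. They also gave an assignment instance where $n$ optimal dual solutions are needed to exhibit all exact reduced costs.

That lower bound concerns the optimal dual solutions of one formulation. It does not say whether the factor $n$ is inherent to filtering with LPs. An extended formulation might filter far more per call, as happens for shortest paths (Example 2). Each removal might strengthen the next call. And $n$ similar LPs might share most of their work through warm starts.

We show that these ideas, even combined, save only polylogarithmic factors in the worst case. We define *linear propagators*, which may use any linear systems fixed before the costs are known, with at most $R$ systems and $R$ inequalities in total. Their *work* is the number of slack changes plus the number of removed values. Finding the LP solutions is free.

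Our first contribution is a general lower bound on this work (Theorem 1). The second is its application to two constraints studied by Claus et al. (2022).

- For MinWAllDiff and each fixed $\ell\ge1$, there are domains with $n$ variables and $m=\Theta(n(n/\log R)^{1/\ell})$ pairs on which AC needs work $\Omega(nm/\log^{2\ell+2}R)$ for some bounded costs (Theorem 2). For $\ell=1$ this is $\Omega(n^3/\log^5R)$, with costs in $\{0,4,13\}$.
- For MaxWIS, there are bipartite graphs with $n$ vertices and $O(n)$ edges on which AC needs work $n^2/\log^{O(1)}R$ for some weights (Theorem 3).

The algorithm of Claus et al. (2022) is a linear propagator with work $O(nm)$ and $O(n^2)$ respectively. Our bounds are specific to the model. They do not cover inequalities built from the costs, deductions stored on auxiliary variables, or non-polyhedral methods.

Earlier lower bounds are of other kinds. Bessiere et al. (2009) rule out small CNF decompositions that achieve AC for alldifferent. Running time bounds for the related cycle and cut problems rest on unproved hypotheses (Lincoln et al., 2018; Krauthgamer and Trabelsi, 2018). Extension complexity (Yannakakis, 1991) gives unconditional bounds, including nearly tight polynomial ones (Pelleriti and Pokutta, 2026), but for a single LP. Such bounds cannot simply be added, even over Cartesian products (see Liu, 2026). The main difficulty here is that the propagator decides, after seeing the costs, which values will share which slacks.

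Several ingredients of the proofs are borrowed. We use the factorization of Yannakakis (1991) with signed weights, as in Chan et al. (2016) and Rothvoss (2017), and sunflowers in the spirit of Lovett et al. (2022). Lemma 1 resembles the presampling technique of Unruh (2007). The origins of the two constructions are given where they appear.

Section 2 fixes notation and Section 3 defines linear propagators. Section 4 proves the general bound. Sections 5 and 6 apply it to MinWAllDiff and MaxWIS.

## 2. Preliminaries on arc-consistency

Let $C$ be a constraint on $n$ variables with finite domains. Let $B$ be the set of variable/value pairs, called **values** for short, and let $m=|B|$. A **support** is a solution of $C$, identified with its characteristic vector $x\in\{0,1\}^B$. It **uses** the value $v$ if $x_v=1$.

Fix an upper bound $\overline Z$. Given costs $c\in\mathbb R^B$, a value is **consistent** if it is used by a support $x$ with $cx\le\overline Z$. Achieving **AC** means removing all inconsistent values.

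**Example 1.** In MinWAllDiff, the variables must take distinct values. In MaxWIS, there is a 0/1 variable for each vertex of a graph, and the vertices set to 1 must form a stable set of weight at least $\underline Z$. To put it in the form above, we give value 1 of vertex $i$ the cost $-w_i$, give value 0 the cost 0, and set $\overline Z=-\underline Z$.

We use three classical facts.

- **Farkas' lemma** (Schrijver, 1986, Corollary 7.1h). If an affine function is nonnegative on a nonempty polyhedron, then on that polyhedron it equals a nonnegative constant plus a nonnegative combination of the slacks of the inequalities.
- **Sunflower lemma** (Erdős and Rado, 1960). Among more than $k!\,g^k$ distinct sets of size $k$, there are $g$ whose pairwise intersections all equal the same set, called the *kernel*.
- **Hoeffding's inequality** (Hoeffding, 1963). Take $g$ independent random variables, each confined to an interval of length $b$. Their average deviates from its mean by at least $\eta$ in a given direction with probability at most $\exp(-2g\eta^2/b^2)$.

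## 3. Filtering with linear programs

**Definition 1 (Linear filter).** A *linear filter* for $(C,\overline Z)$ is a finite system of linear equations and inequalities in variables $(c,y,u)\in\mathbb R^B\times\mathbb R^B\times\mathbb R^d$ such that, at every feasible point and for every $v\in B$,
$$y_v>0\ \Longrightarrow\ v\text{ is inconsistent for the costs }c.$$

The coefficients are arbitrary reals. They may depend on $C$, its initial domains and $\overline Z$. There is no limit on $d$ or on the number of equations.

**Definition 2 (Linear propagator).** A *linear propagator of size at most $R$* is a set of at most $R$ linear filters with at most $R$ inequalities in total.

A *run* on costs $c$ is any finite sequence of calls. A *call* chooses a filter and a feasible point $(c',y,u)$ such that $c'_v=c_v$ for every value $v$ not yet removed. It then removes the values with $y_v>0$.

Each inequality has a stored slack, initially 0, and a call overwrites the stored slacks of the filter it uses. The *work* of a run is the number of times a stored slack changes, plus the number of values removed.

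The costs of removed values are left free because this is how fixing $x_v=0$ appears in a dual. Iterating to a fixpoint is therefore covered. Some limit on $R$ is necessary: with one filter per cost vector, the answers could simply be tabulated.

**Observation 1.** *A run removes only inconsistent values.*

*Proof.* Let $x$ be a support with $cx\le\overline Z$. By induction, none of its values was removed before the current call. Then $c'x=cx\le\overline Z$, so $y_v\le0$ for every $v$ used by $x$. ∎

**Example 2 (Linear filters).**

(a) *Reduced costs.* If all supports satisfy $Ax\ge b$, the following is a filter:
$$u\ge0,\qquad uA\le c,\qquad y_v=ub+c_v-uA_v-\overline Z\quad(v\in B).$$
Every way of searching the dual space gives a run. When the formulation is ideal and every value has a support, Algorithm 1 of Claus et al. (2022) achieves AC in at most $n$ calls.

(b) *Extended formulations and cuts.* For a formulation $Ax+A'x'\ge b$, $x'\ge0$, add the inequalities $uA'\le0$. The rows may include a large pool of cuts. A cut whose multiplier stays at 0 adds no work.

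(c) *Dynamic programming.* For $s$–$t$ paths in an acyclic graph with costs on the arcs, take $f_s=b_t=0$ and, for each arc $ij$,
$$f_j\le f_i+c_{ij},\qquad b_i\le c_{ij}+b_j,\qquad y_{ij}=f_i+c_{ij}+b_j-\overline Z.$$
One call, with $f$ and $b$ set to the true distances, removes all inconsistent arcs with work $O(m)$.

The next property is all we need to know about filters.

**Property 1 (Factorization).** *Let $F$ be a filter whose inequalities have slacks $\sigma_r$, and let $x$ be a support that uses $v$. There are nonnegative numbers $\alpha_0$, $\alpha_*$ and $\alpha_r$, depending only on $(F,x,v)$, such that every feasible point with $y_v>0$ satisfies*
$$cx-\overline Z=\alpha_0+\alpha_*y_v+\sum_r\alpha_r\sigma_r.\tag{1}$$

*Proof.* If no feasible point has $y_v>0$, take all the numbers equal to 0. Otherwise, by convexity, every feasible point with $y_v\ge0$ is a limit of feasible points with $y_v>0$. These have $cx>\overline Z$. Thus $cx-\overline Z$ is nonnegative on the polyhedron defined by $F$ and $y_v\ge0$, and Farkas' lemma gives (1). ∎

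## 4. Analysis

To remove a value, a call must account, through (1), for the excess cost of every support that uses it. We choose random costs under which one slack can account for only a few supports. Signed weights make this precise.

**Definition 3 (Test family).** A *test family* for size $R$ consists of the following.

- Independent finite random variables $\xi=(\xi_a)_{a\in\Omega}$, with $\Omega$ finite, and costs $c=c(\xi)$.
- A set $T\subseteq B$ of *targets* and a set $E$ of *tests*. Each test $e$ has a target $v(e)$ and a support $x^e$ that uses $v(e)$, neither depending on $\xi$. Each target has exactly $\mu$ tests.
- For each test, a *footprint* $\Omega_e\subseteq\Omega$ of size at most $k$, and a *weight* $W_e\ge-1$ that is a function of $(\xi_a)_{a\in\Omega_e}$.

Write $\delta_e=cx^e-\overline Z$ and $W(Q)=\sum_{e\in Q}W_e$, and let $\varepsilon=1/(12R|E|^5)$. We require four conditions, with positive parameters $\Lambda,\gamma,g,h$.

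- **(T1)** For every $\xi$, all targets are inconsistent, every value used by $x^e$ other than $v(e)$ is consistent, and $\delta_e\le\Lambda$.
- **(T2)** With probability at least $1/2$, every target $v$ satisfies $\sum_{e:\,v(e)=v}W_e\delta_e\le-\gamma\mu$.
- **(T3)** Every set of more than $h$ tests contains a *block*, that is, a nonempty set $Q$ of at most $g$ tests with $\Pr[W(Q)<0]\le\varepsilon$.
- **(T4)** Each $a\in\Omega$ lies in the footprints of at most $\gamma\mu/(2\Lambda kg)$ tests.

By (T3), a set of tests chosen in advance is unlikely to have weight below $-h$. This is not enough, because a run can order $j$ targets in exponentially many ways after seeing $\xi$. The next lemma makes the failure probability exponentially small in $j$, at the price of discarding a few random variables.

For $A\subseteq E$ and $K\subseteq\Omega$, let $A[K]$ be the set of tests in $A$ whose footprint is disjoint from $K$.

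**Lemma 1.** *Assume (T3). Let $\mathcal A$ be a fixed family of subsets of $E$ and let $j\ge1$. With probability at least $1-(|\mathcal A||E|\varepsilon)^j$, there is a set $K\subseteq\Omega$ with $|K|\le kgj$ such that*
$$W(A[K])\ge-h\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Before drawing $\xi$, apply (T3) repeatedly to fix, for every subset of $E$, a partition into numbered blocks and a remainder of at most $h$ tests.

Now draw $\xi$ and start from $K=\emptyset$. While some $A[K]$ with $A\in\mathcal A$ has a block of negative weight in its partition, select one such block and add its footprints to $K$. Each step adds at most $kg$ elements. If the process stops after fewer than $j$ steps, then $K$ is as required, since every block has nonnegative weight and every remainder has weight at least $-h$.

Label each step by the set $A$ and the number of the selected block. There are at most $(|\mathcal A||E|)^j$ sequences of $j$ labels. A sequence determines its $j$ blocks without reference to $\xi$. These blocks depend on pairwise disjoint sets of variables, because each avoids the footprints of the earlier ones. They are therefore all negative with probability at most $\varepsilon^j$. A union bound completes the proof. ∎

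**Theorem 1 (Work per removed value).** *Suppose that $(C,\overline Z)$ has a test family for size $R$. For every linear propagator of size at most $R$, there is an outcome $\xi$ such that, for all $j$, every run on $c(\xi)$ that removes $j$ targets has work at least*
$$\frac{\gamma\mu}{4\Lambda h}\,j.$$

*Proof.* **Choice of the costs.** Apply Property 1 to each filter and each pair $(x^e,v(e))$. This gives at most $3R$ functions $\alpha:E\to\mathbb R_+$, one per inequality and two per filter. They do not depend on $\xi$.

Let $\pi$ be a list of $j$ distinct targets. Let $\mathcal A_\pi$ consist of the sets
$$\{e\in E:\ v(e)\in I,\ \alpha(e)\ge\theta\},$$
where $I$ is an interval of the list, $\alpha$ is one of these functions and $\theta$ is a value taken by $\alpha$. Then $|\mathcal A_\pi|\le3R|E|^3$, so Lemma 1 fails for $(\mathcal A_\pi,j)$ with probability at most $(4|E|)^{-j}$.

There are at most $|E|^j$ lists of length $j$. The probability of a failure for some list is thus at most $\sum_{j\ge1}4^{-j}=1/3$. Fix an outcome $\xi$ for which no list fails and the event of (T2) holds.

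**Decomposition of a run.** Consider a run of work $\omega$ that removes $j\ge1$ targets. List them grouped by the filter that removed them, and chronologically within each group. Call this list $\pi$, and let $E_\pi$ be the set of their tests.

Let $e\in E_\pi$. By (T1) and Observation 1, no value used by $x^e$ is removed before the call that removes $v(e)$. At that call $c'x^e=cx^e$, so (1) expresses $\delta_e$.

Take an inequality $r$ of a filter $F$, and read its slack at the calls that remove the targets in the group of $F$. Cut the group into maximal intervals on which this slack is constant. Each interval with nonzero slack is charged to the change that gave the stored slack its value at the start of the interval. Distinct intervals are charged to distinct changes.

The terms $\alpha_0$ and $\alpha_*y_v$ of (1) are treated separately for each target, using intervals of length one. Altogether we obtain
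$$\delta_e=\sum_{i=1}^p\varphi_i(e)\quad(e\in E_\pi),\qquad \varphi_i(e)=\beta_i\,\alpha^{(i)}(e)\,\mathbf 1[v(e)\in I_i].\tag{2}$$
Here $\beta_i>0$, each $\alpha^{(i)}$ is one of the fixed functions, and each $I_i$ is an interval of $\pi$. The number $p$ is at most the number of slack changes plus $2j$, so $p\le2\omega$.

**Weighing the decomposition.** Let $K$ be the set given by Lemma 1 for $\mathcal A_\pi$. We have $0\le\varphi_i(e)\le\delta_e\le\Lambda$ on $E_\pi$. For $\theta\ge0$, the set $A_{i,\theta}=\{e\in E_\pi:\varphi_i(e)>\theta\}$ is empty or belongs to $\mathcal A_\pi$. Hence
$$\sum_{e\in E_\pi[K]}W_e\delta_e=\sum_{i=1}^p\int_0^\Lambda W(A_{i,\theta}[K])\,d\theta\ \ge\ -2\omega\Lambda h.$$

By (T4), at most $\gamma\mu j/(2\Lambda)$ tests have a footprint that meets $K$. Each has $W_e\delta_e\ge-\Lambda$. So (T2) gives
$$\sum_{e\in E_\pi[K]}W_e\delta_e\ \le\ -\gamma\mu j+\frac{\gamma\mu j}{2}=-\frac{\gamma\mu j}{2}.$$
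Comparing the two bounds gives $\omega\ge\gamma\mu j/(4\Lambda h)$. ∎

## 5. Application to the minimum weight alldifferent constraint

A digraph defines an instance of MinWAllDiff with one variable per node. The domain of a node consists of its out-neighbours and the node itself, the latter at cost 0. Supports are then collections of node-disjoint cycles.

Fix $\ell\ge1$ and let $k=2\ell+1$. Let $R\ge N\ge2$, and set
$$g=\lceil\kappa\log R\rceil,\qquad M=16k^24^\ell g,$$
where $\kappa$ is a sufficiently large constant. All constants in this section may depend on $\ell$.

**The digraph.** Its layers follow the reduction from cliques to cycles of Lincoln et al. (2018). Write $[N]=\{1,\dots,N\}$. For each word $w\in[N]^\ell$, create three nodes $w^-,w^0,w^+$ with

- a *target arc* $w^-\to w^+$ of cost $4k+1$;
- a *bypass* $w^-\to w^0\to w^+$, whose two arcs cost 4 and 0.

For each *copy* $J\in[M]$, each *layer* $p\in\{1,\dots,k-1\}$ and each word $w$, create a node $(J,p,w)$. We also write $(J,0,w)$ for $w^+$ and $(J,k,w)$ for $w^-$, so these nodes are shared by all copies. For $0\le p<k$, there is a *shift arc* $(J,p,w)\to(J,p+1,w')$ whenever $w'$ is obtained from $w$ by deleting its first letter and appending a letter.

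The instance has $n=\Theta(MN^\ell)$ variables and $m=\Theta(MN^{\ell+1})$ values. We set $\overline Z=4k+4$.

**The costs.** Draw independent uniform bits $\xi(J,p,w)$ for all $J$, all $w$ and $0\le p<k$. Put $\xi(J,k,w)=1-\xi(J,0,w)$. The shift arc $(J,p,w)\to(J,p+1,w')$ costs 4 if $\xi(J,p,w)\ne\xi(J,p+1,w')$, and 0 otherwise. Note that a shared node has a separate bit in each copy.

**The tests.** The targets are the $N^\ell$ target arcs. A test consists of a copy $J$ and a cyclic sequence $(i_0,\dots,i_{k-1})\in[N]^k$. Let $w_p=(i_p,\dots,i_{p+\ell-1})$, with indices modulo $k$. The support of the test is the single cycle
$$w_0^-\to w_0^+\to(J,1,w_1)\to\dots\to(J,k-1,w_{k-1})\to w_0^-.$$
Every path of shift arcs from $w^+$ to $w^-$ arises in this way, and every shift arc lies on such a path. Each target has $\mu=MN^{\ell+1}$ tests.

The footprint of the test consists of the $k$ bits $\xi(J,p,w_p)$, $0\le p<k$. Distinct tests have distinct footprints.

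Let $\nu_p=1$ if the shift arc leaving layer $p$ costs 4, and $\nu_p=0$ otherwise. The vector $\nu\in\{0,1\}^k$ is uniform among the vectors whose sum $|\nu|$ is odd. Moreover,
$$\delta_e=4|\nu|-3.$$

**Lemma 2.** *For every $\xi$, the inconsistent values are exactly the target arcs.*

*Proof.* Consider a cycle through the target arc of $w$. If it is the cycle of a test, it contains a shift arc of cost 4. Otherwise it visits some $w'^-$ with $w'\ne w$ and leaves it by an arc of cost at least 4. In both cases it costs at least $4k+5>\overline Z$. All costs are nonnegative, so the target is inconsistent.

Every other arc lies on the cycle of a test in which the target arc is replaced by its bypass. Such a cycle costs at most $4k+4$. The remaining values are used by the identity assignment, which costs 0. ∎

**The weights.** For $P\subseteq\{0,\dots,k-1\}$, let $\chi_P=(-1)^{\sum_{p\in P}\nu_p}$. Define
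$$\rho=\sum_{|P|\le\ell}\chi_P,\qquad W_e=4^{-\ell}\Big(\rho+\frac1k\Big).$$
The sum has $4^\ell$ terms, so $-1\le W_e\le2$.

**Example 3 (The dense case).** For $\ell=1$, a test has three shift arcs. With probability $3/4$, one of them costs 4, and $(\delta_e,W_e)=(1,7/12)$. Otherwise all three do, and $(\delta_e,W_e)=(9,-5/12)$. Thus $W_e\delta_e$ has negative mean. Yet $W_e$ has positive mean, even after any two of the three bits are revealed.

**Lemma 3.** *Every test $e$ satisfies the following.*

*(a) $\mathbb E[W_e\delta_e]\le-4^{-\ell}$.*

*(b) Given any bits of its footprint that lie within $\ell+1$ cyclically consecutive layers, the conditional mean of $W_e$ is at least $4^{-\ell}/k$.*

*Proof.* (a) We have $\mathbb E\chi_P=0$ for $0<|P|<k$. Since $\ell+1<k$, this gives $\mathbb E\rho=1$ and $\mathbb E[\rho\chi_{\{p\}}]=1$ for each $p$. As $\nu_p=(1-\chi_{\{p\}})/2$, we get $\mathbb E[\rho\nu_p]=0$, and so $\mathbb E[\rho\delta_e]=-3$. Also $\mathbb E\delta_e=2k-3$. Therefore $\mathbb E[(\rho+1/k)\delta_e]=-1-3/k$.

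(b) By averaging, it is enough to condition on all $\ell+1$ bits. They determine $\nu_p$ for $p$ in a set $I$ of size $\ell$. The other $\ell+1$ coordinates of $\nu$ are uniform subject to the parity of their sum.

If $|P|\le\ell$ and $P\not\subseteq I$, then $P$ contains some but not all of these other coordinates, so $\chi_P$ has conditional mean 0. The conditional mean of $\rho$ is therefore
$$\sum_{P\subseteq I}\chi_P=\prod_{p\in I}\big(1+\chi_{\{p\}}\big)\ge0.\qquad∎$$

**Theorem 2 (Lower bound for MinWAllDiff).** *Fix $\ell\ge1$. For all $R\ge N\ge2$, there are domains for MinWAllDiff with $n=\Theta(N^\ell\log R)$ variables and $m=\Theta(N^{\ell+1}\log R)$ values such that the following holds with $\overline Z=8\ell+8$.*

*For every linear propagator of size at most $R$, there are costs in $\{0,4,8\ell+5\}$, with optimal value 0, on which*

- *every run that removes $j$ values has work $\Omega(jm/\log^{2\ell+1}R)$;*
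- *every run that achieves AC has work $\Omega(nm/\log^{2\ell+2}R)$.*

*Proof.* We check Definition 3 with $\Lambda=4k$, $\gamma=4^{-\ell}/2$ and $h=k!\,g^k$.

(T1) follows from Lemma 2 and $\delta_e=4|\nu|-3$.

(T2) Fix a target. For each copy, take the average of $W_e\delta_e$ over the tests of this target in that copy. These $M$ averages are independent and lie in $[-\Lambda,2\Lambda]$. Their means are at most $-2\gamma$ by Lemma 3(a). So their average exceeds $-\gamma$ with probability at most $\exp(-2M\gamma^2/(9\Lambda^2))$. For large $\kappa$ this is at most $1/(2N^\ell)$, and we sum over the targets.

(T3) Among more than $h$ tests, there are $g\ge2$ whose footprints form a sunflower. Call this set $Q$. Its kernel is the intersection of the footprints of two distinct tests.

If these two tests lie in different copies, the kernel is empty. Otherwise their sequences differ at some position. That position occurs in $\ell$ cyclically consecutive words $w_p$, so the kernel lies within the other $\ell+1$ layers.

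Given the bits of the kernel, the $g$ weights are independent, and Lemma 3(b) applies to each. Hence
$$\Pr[W(Q)<0]\le\exp\!\big(-2g\,16^{-\ell}/(9k^2)\big).$$
Since $|E|=MN^k$, we have $\log(1/\varepsilon)=O(\log R+\log g)$. So $Q$ is a block when $\kappa$ is large.

(T4) A bit fixes the copy and $\ell$ letters of the sequence, so it lies in $N^{\ell+1}=\mu/M$ footprints. We chose $M=2\Lambda kg/\gamma$.

Theorem 1 and Lemma 2 now give the first bound, because $\mu=\Theta(m)$ and $h=\Theta(\log^kR)$. A run that achieves AC removes $j=N^\ell=\Theta(n/\log R)$ values, which gives the second. ∎

**Corollary 1 (Number of linear programs).** *Fix integers $\ell,d\ge1$. For infinitely many $n$, there are domains and a bound for MinWAllDiff, with $m=\Theta(n(n/\log n)^{1/\ell})$ values, on which every linear propagator of size at most $n^d$ needs worst-case work $\Omega(nm/\log^{2\ell+2}n)$ to achieve AC. If each of its filters has $O(m)$ inequalities, it needs $\Omega(n/\log^{2\ell+2}n)$ calls.*

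*Proof.* Take $R=N^{(\ell+1)d}$, which is at least $n^d$ for large $N$. A call to a filter with $O(m)$ inequalities has work $O(m)$. ∎

## 6. Application to the maximum weighted independent set in bipartite graphs

For a bipartite graph, the edge inequalities and variable bounds form an ideal formulation of MaxWIS. With $O(n)$ edges, optimization is one LP of linear size, and Example 2(a) achieves AC with work $O(n^2)$. We show that linear propagators cannot do much better.

The construction encodes many inner products in one closure problem (Picard, 1976), in the spirit of the reductions of Krauthgamer and Trabelsi (2018). The excess costs come from squares of low-degree polynomials, as in Kwan et al. (2022). The set system is that of Nisan and Wigderson (1994).

Let $t$ be sufficiently large and $R\ge t$. Put $\lambda=\lceil\log_2R\rceil$, and let $q$ be the power of 2 with $\lambda^{10}\le q<2\lambda^{10}$. Set
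$$L=\lambda^7,\qquad M=q^3t.$$

**Random sums.** Choose $t$ distinct polynomials $v$ of degree less than $\lambda$ over $\mathbb F_q$. Let $A_v=\{(z,v(z)):z\in\mathbb F_q\}$. These subsets of $\mathbb F_q^2$ have size $q$, and any two share fewer than $\lambda$ points.

Draw independent uniform vectors $\xi^1,\dots,\xi^M\in\{-1,1\}^{\mathbb F_q^2}$, and let $\xi^0$ be the all-ones vector. Define
$$s_{vJ}=\sum_{a\in A_v}\xi^J_a.$$

**Lemma 4.** *For any $L$ distinct pairs $(v,J)$ with $J\in[M]$, the probability that all the sums $s_{vJ}$ are nonzero is $\exp(-\Omega(\lambda^2))$.*

The proof is in the Annex.

Let $\Phi=\mathbb F_q^2\times\mathbb F_q^2$ and $\Phi_v=A_v\times A_v$. For $f=(a,a')\in\Phi$, put $\beta^J_f=\xi^J_a\xi^J_{a'}$. Then $|\Phi_v|=q^2$ and
$$\sum_{f\in\Phi_v}\beta^J_f=s_{vJ}^2.$$

**A closure problem.** We introduce three kinds of items.

| Item | Price | Requires |
|---|---|---|
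| $f\in\Phi$ | $2M+3$ | nothing |
| $z_J$, for $J\in[M]$ | $2q^2$ | $z_{J-1}$ if $J>1$ |
| $r_{fJ}$, for $f\in\Phi$ and $J\in[M]$ | $\beta^J_f-\beta^{J-1}_f-2$ | $f$ and $z_J$ |

A set of items is *closed* if it contains everything that its members require. A closed set contains some $P\subseteq\Phi$ and an initial segment $z_1,\dots,z_J$, with $0\le J\le M$.

The items $r_{fJ}$ have prices in $[-4,0]$. So, for given $P$ and $J$, a cheapest closed set is the one containing all $r_{fJ'}$ with $f\in P$ and $J'\le J$. Call it $D(P,J)$. By telescoping, its price is
$$2q^2J+\sum_{f\in P}\big(2(M-J)+2+\beta^J_f\big).\tag{3}$$
Every term of the sum is positive. With $\Delta=2q^2(M+1)-1$, we get
$$\operatorname{price}D(\Phi_v,J)=\Delta+1+s_{vJ}^2,\qquad \operatorname{price}D(\{f\},M)\le\Delta.\tag{4}$$

**The graph.** Let $H=\Delta+1+4Mq^4$.

- Each item $i$ gives two adjacent vertices: $i^-$ of weight $H$, and $i^+$ of weight $H-\operatorname{price}(i)$.
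- If $i$ requires $i'$, then $i^+$ is adjacent to $i'^-$.
- Each polynomial $v$ gives a vertex $v$ of weight 0, adjacent to $f^-$ for all $f\in\Phi_v$.

The graph is bipartite, with the vertices $i^-$ on one side. It has $n=\Theta(Mq^4)=\Theta(t\lambda^{70})$ vertices and $O(n)$ edges. Its weights are nonnegative integers of size $O(n)$.

Let $w_0$ be the weight of the stable set formed by all the $i^-$, and set $\underline Z=w_0-\Delta$. The *loss* of a stable set is $w_0$ minus its weight, so the constraint asks for loss at most $\Delta$. Neither the graph nor $\underline Z$ depends on $\xi$.

**Lemma 5.** *For every $\xi$, the inconsistent values are exactly the values 1 of the $t$ vertices $v$.*

*Proof.* A stable set that contains neither $i^+$ nor $i^-$, for some item $i$, has loss at least $H-4Mq^4>\Delta$.

Every other stable set is described by the closed set $D$ of items $i$ for which it contains $i^+$, together with some vertices $v$ such that $\Phi_v\subseteq D$. Conversely, each such choice gives a stable set, and its loss is the price of $D$.

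If the stable set contains $v$, its loss exceeds $\Delta$ by (3) and (4). The closed sets $\emptyset$ and $D(\{f\},M)$, for $f\in\Phi$, have price at most $\Delta$. Every item lies in one of them and outside another, so they provide supports for all the other values. ∎

**Theorem 3 (Lower bound for MaxWIS).** *For all sufficiently large $t$ and all $R\ge t$, there are a bipartite graph with $n=\Theta(t\log^{70}R)$ vertices and $O(n)$ edges, and a bound $\underline Z$, such that the following holds.*

*For every linear propagator of size at most $R$, there are nonnegative integer weights of size $O(n)$ for which MaxWIS is satisfiable and every run that removes $j$ values has work at least $tj$. In particular, every run that achieves AC has work at least*
$$t^2=n^2/\log^{O(1)}R.$$

*Proof.* The targets are the values of Lemma 5. The tests are the pairs $e=(v,J)$ with $J\in[M]$, so $\mu=M$. The support $x^e$ is the stable set described by $D(\Phi_v,J)$ and the single vertex $v$. By (4), $\delta_e=1+s_{vJ}^2$.

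We treat each vector $\xi^J$ as one random variable, so the footprint of $(v,J)$ is $\{J\}$ and $k=1$. Let $W_e=L$ if $s_{vJ}=0$, and $W_e=-1$ otherwise. Take $\Lambda=2q^2$, $\gamma=q/4$ and $g=h=L$.

(T1) follows from Lemma 5 and $|s_{vJ}|\le q$.

(T2) Since $\mathbb E s_{vJ}^2=q$, we have $\mathbb E[W_e\delta_e]\le L-q\le-q/2$. For a fixed target, the $M$ products $W_e\delta_e$ are independent and lie in $[-2q^2,q^2]$. Their average exceeds $-q/4$ with probability at most $\exp(-qt/72)\le1/(2t)$.

(T3) A set of $L$ tests has negative weight only if all its sums are nonzero. By Lemma 4, this has probability $\exp(-\Omega(\lambda^2))$. Since $|E|=q^3t^2$, we have $\log(1/\varepsilon)=O(\lambda)$. So any $L$ tests form a block when $t$ is large.

(T4) Each $J$ lies in the footprints of $t$ tests, and $\gamma\mu/(2\Lambda kg)=q^2t/(16L)\ge t$.

Theorem 1 gives work at least $q^2tj/(32L)\ge tj$. AC requires $j=t$. ∎

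## Conclusion

For the assignment problem and for stable set in bipartite graphs, optimization takes one compact LP. We have shown that, for linear propagators of polynomial size, AC costs almost $n$ times more in the worst case. One LP per variable, as proposed by Claus et al. (2022), is therefore optimal in this class up to polylogarithmic factors. This holds whatever the formulation, the choice of dual solutions and the reuse between calls. The bounds also apply to anytime algorithms, since on our instances each removed value costs almost a full LP on average.

Algorithms outside the model can be faster. For $\ell=1$, AC on the instances of Theorem 2 follows from all-pairs distances with bounded integer lengths, which take $O(n^{2.58})$ time (Zwick, 2002).

Two questions remain open. Do comparable bounds hold, on other instances, for propagators that may also fix auxiliary variables between calls? And which constraints admit AC with the work of a single LP, as shortest paths in acyclic graphs do?

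## Annex

*Proof of Lemma 4.* Each of the $L$ sums involves $q$ of the independent signs $\xi^J_a$, and any two sums have fewer than $\lambda$ signs in common. Call a sign *shared* if it occurs in at least two of the sums. Each sum has at most $L\lambda=\lambda^8\le q/2$ shared signs.

By Hoeffding's inequality, the shared part of a given sum exceeds $\sqrt q$ in absolute value with probability at most
$$2\exp\!\big(-q/(2\lambda^8)\big)\le2e^{-\lambda^2/2}.$$

Condition on the shared signs, and suppose that every shared part is at most $\sqrt q$ in absolute value. The unshared parts are independent. Each is a sum of $q'$ uniform signs with $q/2\le q'\le q$. Since $q$ is even, the corresponding shared part $b$ has the same parity as $q'$. The whole sum therefore vanishes with probability
$$2^{-q'}\binom{q'}{(q'-b)/2}\ \ge\ \frac{c_0}{\sqrt q},$$
for an absolute constant $c_0>0$. This follows from Stirling's formula, because $|b|\le\sqrt{2q'}$.

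The probability that no sum vanishes is thus at most
$$2Le^{-\lambda^2/2}+\exp(-c_0L/\sqrt q).$$
Since $L/\sqrt q\ge\lambda^2/\sqrt2$, this is $\exp(-\Omega(\lambda^2))$. ∎
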